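# Sharp Hölder exponents for structured backward errors of several imaginary eigenvalues of optimal control pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward errors of $k$ simultaneously prescribed imaginary eigenvalues are studied for the even pencils of linear-quadratic control with invertible $E$, state weight $Q\ge0$ and input weight $S>0$. Each eigenvalue is counted twice, as the structure dictates. Suppose that the data, the eigenvalues, and $E^{-1},S^{-1},Q^\dagger$ are bounded. It is proved that an unstructured backward error $\varepsilon$ implies a backward error $O(\varepsilon^{1/p})$ under complex structure-preserving perturbations, with a constant independent of the size of the pencil. Here $p=2k$ if $Q=0$ or $Q>0$, and $p=4k-2$ otherwise. For every such $E,Q,S$ and every $k$ up to the state dimension, a bounded family of pencils is constructed that attains this exponent. It does so even if $\varepsilon$ refers to even perturbations and all blocks may be perturbed subject to $Q\ge0$ and $S>0$.

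## 1. Introduction

This paper determines how much a backward error can grow when perturbations have to respect the structure of the pencil
$$
L(z)=M+zN=\begin{bmatrix}0&J-R&B\\(J-R)^H&Q&0\\B^H&0&S\end{bmatrix}+z\begin{bmatrix}0&E&0\\-E^H&0&0\\0&0&0\end{bmatrix}.\tag{1.1}
$$
Here $J=-J^H$, $R=R^H$, $E=E^H$ and $Q\ge0$ lie in $\mathbb C^{n,n}$, while $B\in\mathbb C^{n,m}$ and $S>0$. We assume that $E$ is invertible and write $A=J-R$. No sign condition is imposed on $R$. The pencil is *even*, meaning that $M=M^H$ and $N=-N^H$. It encodes the optimality conditions for minimizing $\int_0^\infty(x^HQx+u^HSu)\,dt$ subject to $E\dot x=Ax+Bu$. Its imaginary eigenvalues are the uncontrollable or unobservable modes on the imaginary axis, and they rule out a stabilizing solution, see [9].

Mehl, Mehrmann and Sharma [10] computed block- and symmetry-structure-preserving backward errors of one imaginary eigenvalue or eigenpair when $Q=0$. Their experiments show that structured errors can be considerably larger than unstructured ones. This raises two questions. How large can the gap be? And if each of several numbers has a small structured backward error, must they have a comparably small one jointly?

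We answer both for a list $\Lambda$ of $k\le n$ imaginary numbers, each prescribed as a double eigenvalue. Let $\eta$ be the unstructured backward error of $\Lambda$, and let $\eta^{\mathcal S}$ be its backward error under complex symmetry-preserving perturbations of $J,R,B$. If the blocks, $\Lambda$, and $E^{-1},S^{-1},Q^\dagger$ are bounded by $\kappa$, then
$$
\eta^{\mathcal S}\le c(k,\kappa)\,\eta^{1/p},\qquad
p=\begin{cases}2k&\text{if }Q=0\text{ or }Q>0,\\ 4k-2&\text{if }0<\operatorname{rank}Q<n.\end{cases}\tag{1.2}
$$
For every fixed $E,Q,S$, no larger exponent is valid uniformly over bounded $J,R,B,\Lambda$. The two exponents agree for $k=1$, so the role of the rank of $Q$ cannot be seen from one eigenvalue. For $k=n\ge2$, the order $\eta^{1/(4n-2)}$ exceeds even the worst-case order $\eta^{1/(2n)}$ of the *forward* error of the eigenvalues.

The eigenpair results of [10] were extended by Baghel and Sharma [2]. Unstructured distances to pencils with several prescribed eigenvalues are treated in [8], and Hamiltonian perturbations of imaginary eigenvalues in [1]. The work closest to our question is that of Mehrmann and Van Dooren [12] on the pencils of strictly passive port-Hamiltonian systems. They bound a structured backward error of the whole spectrum linearly for sufficiently small perturbations, with a factor that deteriorates as the stability radius shrinks. The estimate (1.2) concerns eigenvalues on the axis and assumes no stability margin or eigenvalue separation. We are not aware of earlier sharp bounds of this kind for $k\ge2$.

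Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $X^\dagger$ the pseudoinverse. We put $\operatorname{vol}X=\det(X^HX)^{1/2}$, with value $1$ if $X$ has no columns. In Sections 2–4, $f\lesssim g$ and $f=O(g)$ mean $\|f\|\le cg$. The constant $c$ depends only on $k$, $\kappa$ and, within a lemma, the constants implied in its hypotheses.

Section 2 contains three auxiliary lemmas, and Section 3 defines the backward errors. The upper bounds are proved case by case in Section 4. The matching examples are constructed in Section 5.

## 2. Preliminaries

Fix imaginary numbers $\mu_1,\dots,\mu_k$ with $|\mu_j|\le\kappa$, and put $q(z)=\prod_j(z-\mu_j)$. Let $0<\delta\le1$ and $\rho\ge3\delta$. The *clusters* $\mathcal I_1,\dots,\mathcal I_r$ are the classes of the equivalence relation on $\{1,\dots,k\}$ generated by $|\mu_j-\mu_l|\le\rho$. Set
$$
k_a=|\mathcal I_a|,\qquad \mathcal D_a=\bigcup_{j\in\mathcal I_a}\{z:|z-\mu_j|\le\delta\}.
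$$
The sets $\mathcal D_a$ have diameter at most $k\rho$ and mutual distance at least $\delta$. They are invariant under the reflection $z\mapsto-\bar z$. For a Hamiltonian matrix $\mathcal H$, so are the spectrum and the function $\sigma_{\min}(\mathcal H-zI)$.

The first two lemmas adapt the continuity and interpolation arguments used for spectral variation bounds, as in [3].

**Lemma 2.1.** *Let $\mathcal H$ be Hamiltonian. On $|z|<\kappa+2$, let $F$ be analytic with $\|F(z)\|<\theta$, and let $\det(\mathcal H-zI+F(z))/q(z)^2$ be analytic. Then each cluster satisfies at least one of the following.*

(a) *$\mathcal H$ has at least $2k_a$ eigenvalues in $\mathcal D_a$, counted with multiplicity.*

(b) *For some $j\in\mathcal I_a$, every circle $|z-\mu_j|=s$ with $0<s\le\delta$ contains a point where $\sigma_{\min}(\mathcal H-zI)<\theta$.*

*Proof.* The open set $\{z:\sigma_{\min}(\mathcal H-zI)<\theta\}$ contains each $\mu_j$. Let $\Omega_j$ be its component containing $\mu_j$. If (b) fails, then $\Omega=\bigcup_{j\in\mathcal I_a}\Omega_j$ lies in $\mathcal D_a$. For $0\le s\le1$, the function $\det(\mathcal H-zI+sF(z))$ has no zero on $\partial\Omega$. Its number of zeros in $\Omega$ is therefore independent of $s$, and it is at least $2k_a$ for $s=1$. ∎

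**Lemma 2.2.** *Let $A\in\mathbb C^{n,n}$ and $T\in\mathbb C^{k,k}$ have norm $O(1)$, and let $\|AX-XT\|\le\theta$. Suppose that row and column $j$ of $T$ vanish off the diagonal, and that $t_{jj}$ has distance $\gtrsim\delta$ from the other $k-1$ eigenvalues of $T$. Then*
$$
\delta^{k-1}\|Xe_j\|\,|w_j|\lesssim\|Xw\|+\theta\|w\|\qquad\text{for all }w\in\mathbb C^k.
$$

*Proof.* Let $\pi$ be the monic polynomial whose roots are the other eigenvalues. Then $\pi(T)=\pi(t_{jj})e_je_j^T$ and $|\pi(t_{jj})|\gtrsim\delta^{k-1}$. Apply the identity $X\pi(T)=\pi(A)X+O(\theta)$ to $w$. ∎

The third lemma extracts a nearly invariant subspace from a matrix $X$ whose norm may be arbitrarily large. Selecting columns by maximal volume is a known device [5, 7], used for Lagrangian subspaces in [11].

**Lemma 2.3.** *Let $AX-XT=O(\tau)$, where $T=\operatorname{diag}(T_1,\dots,T_r)$ and $T_a=\nu_aI_{k_a}+O(\tau)$. Let $W=\operatorname{diag}(W_1,\dots,W_r)$, where $W_a\in\mathbb C^{k_a,d_a}$ has orthonormal columns. Assume that $\sigma_{\min}(XW)\gtrsim1$, and that*
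$$\operatorname{vol}(X\widetilde W)\lesssim\operatorname{vol}(XW)$$
*for all $\widetilde W$ of the same form and block sizes. If $U$ is an orthonormal basis of the range of $XW$, then $AU-U\Theta=O(\tau)$ for some $\Theta$. The eigenvalues of $\Theta$ can be matched within $O(\tau)$ to the list containing each $\nu_a$ exactly $d_a$ times.*

*Proof.* Write $XW=UD$, so that $D^{-1}=O(1)$. For $Z=\operatorname{diag}(Z_1,\dots,Z_r)$ define $\Phi(Z)=XZWD^{-1}$. Then $\Phi(I)=U$ and $AU=\Phi(T)+O(\tau)$. A QR factorization of each $Z_aW_a$ gives
$$
\operatorname{vol}\Phi(Z)\lesssim\prod_a\|Z_a\|^{d_a}.\tag{2.1}
$$
Write $T=K+\tau Z$ with $K=\operatorname{diag}(\nu_aI_{k_a})$ and $Z=O(1)$. In a unitary basis $[U\ U_\perp]$ we have
$$
\Phi(I+\zeta Z)=\begin{bmatrix}I+\zeta U^H\Phi(Z)\\ \zeta U_\perp^H\Phi(Z)\end{bmatrix}.
$$
By (2.1) and the Cauchy–Binet formula, the vector of maximal minors of this matrix is $O(1)$ for $|\zeta|\le1$. Hence so is its derivative at $0$. Up to sign, the entries of $U_\perp^H\Phi(Z)$ are distinct entries of that derivative, so $U_\perp^H\Phi(Z)=O(1)$. Since $U_\perp^H\Phi(K)=0$, we obtain $AU-U\Theta=O(\tau)$ with $\Theta=U^H\Phi(T)$.

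Next, (2.1) yields
$$
|\det(zI-\Theta)|\le\operatorname{vol}\Phi(zI-T)\lesssim\prod_a(|z-\nu_a|+\tau)^{d_a}.
$$
Thus $f(z)=\det(zI-\Theta)/\prod_a(z-\nu_a)^{d_a}$ is $O(1)$ on the boundary of the union of the discs $|z-\nu_a|<\tau$. This boundary has length $O(\tau)$, and $f(\infty)=1$. By Cauchy's formula there is a constant $c$ such that $|f(z)-1|<1$ whenever $\min_a|z-\nu_a|\ge c\tau$. Rouché's theorem, applied to each component of the union of the discs of radius $c\tau$, gives the matching. ∎

## 3. Structured backward errors of several eigenvalues

Let $\Lambda=(\lambda_1,\dots,\lambda_k)$ be a list of imaginary numbers with $k\le n$. Zero and repetitions are allowed. A pencil *carries* $\Lambda$ if $\prod_j(z-\lambda_j)^2$ divides its determinant. Each of the following backward errors is the infimal size of a perturbation after which $L$ carries $\Lambda$.

1. For $\eta(L,\Lambda)$, the perturbations $\Delta_M,\Delta_N$ are arbitrary and have size $\|[\Delta_M\ \Delta_N]\|_F$. For $\eta^{even}(L,\Lambda)$, they must also keep the pencil even.
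2. For $\eta^{\mathcal S}(J,R,B,\Lambda)$, only $J,R,B$ change, with $\Delta_J=-\Delta_J^H$ and $\Delta_R=\Delta_R^H$. The size is $\|[\Delta_J\ \Delta_R\ \Delta_B]\|_F$.
3. For $\eta^{all}(L,\Lambda)$, the blocks $J,R,E,B$ in (1.1) may change arbitrarily, and $Q,S$ may change subject to $Q\ge0$, $S>0$. The size is the Euclidean norm of the six Frobenius norms.

Clearly $\eta\le\eta^{even}$ and $\eta^{all}\le\eta^{\mathcal S}$. Every block- or symmetry-structure-preserving class in [10] is contained in the third class, so a lower bound for $\eta^{all}$ applies to all of them.

**Remark 3.1.** The following facts do not require $E=E^H$. Let $\lambda$ be imaginary and $L(\lambda)[y^T\ x^T\ u^T]^T=0$. The three block equations give $x^HQx+u^HSu=0$, and hence
$$
u=0,\qquad Qx=0,\qquad(A+\lambda E)x=0,\qquad y^H[A+\lambda E\ \ B]=0.\tag{3.1}
$$
Moreover, $(-1)^n\det L(i\omega)\ge0$ for real $\omega$. This follows from a Schur complement if $Q>0$, and by continuity in general. Imaginary eigenvalues of a regular pencil (1.1) therefore have even multiplicity. For distinct $\lambda_j$, a structured pencil thus carries $\Lambda$ exactly when each $\lambda_j$ is an eigenvalue. In particular, for $k=1$ and $Q=0$ our $\eta^{\mathcal S}$ is the eigenvalue backward error of [10].

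The multiplicity has to be imposed on the unstructured side as well. Take $E=I_2$, $A=\operatorname{diag}(0,-1)$, $B=0$ and $Q=0$. An even perturbation of size $O(t)$ splits the eigenvalue $0$ into $\pm it$, but by (3.1) no nearby structured pencil has both eigenvalues.

**Remark 3.2.** Splitting $\Delta_A=\Delta_J-\Delta_R$ into skew-Hermitian and Hermitian parts gives $\|[\Delta_J\ \Delta_R]\|_F=\|\Delta_A\|_F$. Thus $\eta^{\mathcal S}$ allows arbitrary perturbations of $[A\ B]$.

Consider the congruence by $\operatorname{diag}((EC)^{-H},C,S^{-1/2})$ with $C=(Q^\dagger)^{1/2}+I-QQ^\dagger$. It produces a *normalized* pencil, in which $E=I$, $S=I$ and $Q$ is an orthogonal projector. All four backward errors change only by factors bounded in terms of the norms of $E^{\pm1},S^{\pm1},Q,Q^\dagger$.

For a normalized pencil, take the Schur complement of the last block of $L(-z)$, swap the block columns, and negate the second block row. The result is $H-zI$, where
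$$
H=\begin{bmatrix}A&-BB^H\\-Q&-A^H\end{bmatrix}.\tag{3.2}
$$
From now on $\mu_j=-\lambda_j$. Then $L$ carries $\Lambda$ if and only if $q^2$ divides $\det(H-zI)$.

The next lemma turns nearly unobservable and nearly uncontrollable subspaces into a structured perturbation. It uses the two-sided mapping formula of [6].

**Lemma 3.3.** *Let $L$ be normalized with $A,B=O(1)$, and let $\tau$ be sufficiently small. Let $U_1$ and $U_2$ each have orthonormal columns, $k$ in total, where either may be empty. Suppose that*
$$
AU_1-U_1\Theta_1,\quad QU_1,\quad U_2^HA-\Theta_2U_2^H,\quad U_2^HB,\quad U_2^HU_1
$$
*are all $O(\tau)$, and that the eigenvalues of $\operatorname{diag}(\Theta_1,\Theta_2)$ match $\mu_1,\dots,\mu_k$ within $O(\tau)$. Then $\eta^{\mathcal S}(J,R,B,\Lambda)\lesssim\tau$.*

*Proof.* The $\Theta_i$ are $O(1)$. By changing the diagonals of their Schur forms, we make their eigenvalues exactly the $\mu_j$. Replace $U_1$ by $(I-Q)U_1$, and then $U_2$ by $(I-U_1U_1^\dagger)U_2$. All these changes are $O(\tau)$. Now $QU_1=0$, $U_2^HU_1=0$ and $U_i^\dagger=O(1)$.

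The residuals $F_1=AU_1-U_1\Theta_1$ and $F_2=U_2^HA-\Theta_2U_2^H$ are still $O(\tau)$, and $U_2^HF_1=F_2U_1$. Subtract from $A$ and $B$ the matrices
$$
\Delta_A=F_1U_1^\dagger+(U_2^\dagger)^HF_2(I-U_1U_1^\dagger),\qquad\Delta_B=U_2U_2^\dagger B.
$$
They have rank at most $k$, so their Frobenius norms are $O(\tau)$. Since $\Delta_AU_1=F_1$ and $U_2^H\Delta_A=F_2$, the perturbed matrix (3.2) satisfies
$$
\widetilde HV=V\operatorname{diag}(\Theta_1,-\Theta_2^H),\qquad
V'^H\widetilde H=\operatorname{diag}(\Theta_2,-\Theta_1^H)V'^H,
$$
where $V=\operatorname{diag}(U_1,U_2)$ and $V'=\operatorname{diag}(U_2,U_1)$. Both $k\times k$ matrices have characteristic polynomial $q$. As $V'^HV=0$, they occur as two different diagonal blocks in a block triangular form of $\widetilde H$. ∎

## 4. Upper bounds

In this section we assume that
$$
\|A\|,\ \|B\|,\ \|E^{\pm1}\|,\ \|S^{\pm1}\|,\ \|Q\|,\ \|Q^\dagger\|,\ |\lambda_j|\ \le\ \kappa.\tag{4.1}
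$$
In the proofs we take $L$ normalized and fix $\varepsilon>\eta(L,\Lambda)$. It suffices to show $\eta^{\mathcal S}\lesssim\varepsilon^{1/p}$.

We always have $\eta^{\mathcal S}\lesssim1$. Indeed, use the perturbation in the proof of Lemma 3.3 with $U_1$ empty, $U_2=[e_1\cdots e_k]$ and $\Theta_2=\operatorname{diag}(\mu_j)$. We may therefore assume that $\varepsilon$ is below any threshold depending only on $k$ and $\kappa$.

Choose a pencil that carries $\Lambda$ and lies within $\varepsilon$ of $L$. The Schur complement of Remark 3.2 then gives an analytic function $F(z)=O(\varepsilon)$ on $|z|<\kappa+2$ such that
$$
\det(H-zI+F(z))/q(z)^2\quad\text{is analytic.}\tag{4.2}
$$

### 4.1. Zero state weight

**Theorem 4.1.** *If (4.1) holds and $Q=0$, then $\eta^{\mathcal S}(J,R,B,\Lambda)\lesssim\eta(L,\Lambda)^{1/(2k)}$.*

*Proof.* Put $\delta=\varepsilon^{1/(2k)}$ and $\rho=3\delta$. Conjugation by $\operatorname{diag}(\sqrt\varepsilon I,I)$ turns $H+F(z)$ into $\operatorname{diag}(A,-A^H)+O(\delta^k)$. Apply Lemma 2.1 to $\operatorname{diag}(A,-A^H)$.

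In case (a), reflection symmetry shows that $A$ has at least $k_a$ eigenvalues in $\mathcal D_a$. Select $k_a$ of them for each such cluster. Let $X'$ be an orthonormal basis of an invariant subspace belonging to all the selected eigenvalues.

For each remaining cluster, use (b) with the radii $l\delta/k$, $l=1,\dots,k_a$. After reflecting where necessary, this gives $k_a$ points $z$, at mutual distance at least $\delta/k$, with unit vectors $x$ satisfying $(A-zI)x=O(\delta^k)$. Collect these vectors in $X''$.

Then $X=[X'\ X'']$ satisfies $AX-XT=O(\delta^k)$ with $T=\operatorname{diag}(T',T'')=O(1)$ and $T''$ diagonal. Partition $w=(w',w'')$ accordingly. Lemma 2.2 bounds $w''$, and $\|w'\|\le\|Xw\|+\sqrt k\|w''\|$. Together these give
$$
\delta^{k-1}\|w\|\lesssim\|Xw\|+\delta^k\|w\|.
$$
Hence $\sigma_{\min}(X)\gtrsim\delta^{k-1}$. With a QR factorization $X=U_1D$, we get $AU_1-U_1DTD^{-1}=O(\delta)$. Lemma 3.3 applies with $U_2$ empty and $\tau=\delta$. ∎

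### 4.2. Approximate invariant subspaces

For the other cases we regularize both weights. Put
$$
H_\varepsilon=H-\varepsilon\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
\Sigma=\operatorname{diag}(Q+\varepsilon I,\ BB^H+\varepsilon I).
$$
Let $V=\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ and $H_\varepsilon V-VT=\left[\begin{smallmatrix}F_1\\F_2\end{smallmatrix}\right]$, and let primed quantities satisfy the same relations. Direct multiplication gives
$$
T^HX^HY'+X^HY'T'=-V^H\Sigma V'-F_1^HY'-X^HF_2'.\tag{4.3}
$$
In particular, $H_\varepsilon$ has no imaginary eigenvalue.

**Lemma 4.2.** *Let $0<\delta\le1$ and $\rho\ge3\delta$. For each cluster there are $V_a=\left[\begin{smallmatrix}X_a\\Y_a\end{smallmatrix}\right]\in\mathbb C^{2n,k_a}$ and an upper triangular $T_a$, with diagonal entries in $\mathcal D_a$ and other entries $O(\delta)$, such that*
$$
H_\varepsilon V_a-V_aT_a=O(\sqrt{\varepsilon\delta}),\qquad V_a^H\Sigma V_a=O(\delta).\tag{4.4}
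$$
*Moreover, the cluster can be assigned one of three types.*

- **(P)** *$X_a^HY_a$ is invertible, and it and its inverse are $O(1)$.*
- **(X)** *$T_a$ is diagonal, its diagonal entries have mutual distance $\gtrsim\delta$, and each column of $X_a$ has norm $\gtrsim\sqrt{\delta/\varepsilon}$.*
- **(Y)** *The same holds with $Y_a$ in place of $X_a$.*

*Proof.* By (4.2), Lemma 2.1 applies to $H_\varepsilon$ with $\theta=O(\varepsilon)$.

In case (a), at least $k_a$ eigenvalues in $\mathcal D_a$ have negative real part. Choose $V_a$ of full rank with $H_\varepsilon V_a=V_aT_a$ for $k_a$ of them. Then (4.3) is a Lyapunov equation with a stable coefficient, so $X_a^HY_a$ is Hermitian positive definite. Change the basis so that $X_a^HY_a=I$, and then unitarily so that $T_a$ is upper triangular. Now $V_a^H\Sigma V_a=-(T_a+T_a^H)$ is positive definite with trace at most $2k\delta$. This gives (4.4), the bound on the off-diagonal entries, and type (P).

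In case (b), choose points $z_l$ and unit vectors $v_l=\left[\begin{smallmatrix}x_l\\y_l\end{smallmatrix}\right]$, for $l=1,\dots,3k$, with
$$
|z_l-\mu_j|=\frac{l\delta}{3k},\qquad\gamma_l:=-\operatorname{Re}z_l\ge0,\qquad(H_\varepsilon-z_lI)v_l=O(\varepsilon).
$$
The sign of $\gamma_l$ is arranged by reflection. Put $s_l=v_l^H\Sigma v_l$, and let $h\ge1$ be a constant to be fixed below. We will take $T_a$ diagonal, with $k_a$ of the $z_l$ as entries.

Suppose that fewer than $k$ indices satisfy $s_l\ge h\varepsilon$. Among the others, either $k$ have $\|x_l\|^2\ge1/2$ or $k$ have $\|y_l\|^2\ge1/2$. Taking $k_a$ of the corresponding columns $\sqrt{\delta/\varepsilon}\,v_l$ gives (4.4) and type (X) or (Y).

Otherwise, select $k_a$ indices with $s_l\ge h\varepsilon$. By (4.3),
$$
-(\bar z_l+z_{l'})\,x_l^Hy_{l'}=v_l^H\Sigma v_{l'}+O(\varepsilon).
$$
For large $h$ this forces $\gamma_l>0$. The columns $\sqrt{2\gamma_l/s_l}\,v_l$ satisfy (4.4), and
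$$
X_a^HY_a=C\circ\Gamma+O(1/h),\qquad
C_{ll'}=\frac{2\sqrt{\gamma_l\gamma_{l'}}}{-(\bar z_l+z_{l'})},\qquad
\Gamma_{ll'}=\frac{v_l^H\Sigma v_{l'}}{\sqrt{s_ls_{l'}}}.
$$
Here $\circ$ is the entrywise product, and the implied constant does not depend on $h$. Both $C$ and $\Gamma$ are Gram matrices of unit vectors; for $C$ these are the functions $\sqrt{2\gamma_l}\,e^{z_lt}$ in $L^2(0,\infty)$. Cauchy's determinant formula gives
$$
\det C=\prod_{l<l'}\frac{|z_l-z_{l'}|^2}{|\bar z_l+z_{l'}|^2}\ge(6k)^{-k^2}.
$$
Hence $C\ge cI$ with $c=c(k)>0$, and $C\circ\Gamma\ge cI$ by the Schur product theorem. Fixing $h$ large enough gives type (P). ∎

Set $X=[X_1\cdots X_r]$, $Y=[Y_1\cdots Y_r]$ and $T=\operatorname{diag}(T_a)$. Each column index inherits the type of its cluster. For $w\in\mathbb C^k$, let $w_{\rm X}$ and $w_{\rm Y}$ be the parts of types (X) and (Y).

**Lemma 4.3.** *If $\rho/\delta$ exceeds a suitable constant, then*
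$$
AX-XT,\quad A^HY+YT,\quad QX,\quad B^HY\quad\text{are }O(\sqrt\delta),\tag{4.5}
$$
$$
X_a^HY_b=O(\delta/\rho)\quad\text{for }a\ne b.\tag{4.6}
$$
*Furthermore, with $g=(\delta^{2k-1}/\varepsilon)^{1/2}$, every $w\in\mathbb C^k$ satisfies*
$$
g\|w_{\rm X}\|\lesssim\|Xw\|+\sqrt\delta\|w\|,\qquad
g\|w_{\rm Y}\|\lesssim\|Yw\|+\sqrt\delta\|w\|.\tag{4.7}
$$

*Proof.* Since $\|\Sigma^{1/2}V_a\|\lesssim\sqrt\delta$ and $\Sigma=O(1)$, (4.5) follows from (4.4). Lemma 2.2, applied to $(A,X,T)$ and $(-A^H,Y,T)$, then gives (4.7).

Since $\Sigma\ge\varepsilon I$, we have $\|V_a\|\lesssim\sqrt{\delta/\varepsilon}$. So (4.3) shows that $P=X_a^HY_b$ satisfies $T_a^HP+PT_b=O(\delta)$. Each $T_a$ is within $O(\delta)$ of a diagonal matrix with entries among the $\mu_j$, $j\in\mathcal I_a$. Entries from different clusters differ by more than $\rho$. Hence $\rho\|P\|\lesssim\delta(1+\|P\|)$, which proves (4.6). ∎

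### 4.3. Positive definite state weight

**Theorem 4.4.** *If (4.1) holds and $Q>0$, then $\eta^{\mathcal S}(J,R,B,\Lambda)\lesssim\eta(L,\Lambda)^{1/(2k)}$.*

*Proof.* After normalization, $Q=I$. Put $\delta=\varepsilon^{1/(2k)}$, so that $g=\delta^{-1/2}$, and let $\rho/\delta$ be a large constant. By (4.5), $X=O(\sqrt\delta)$. This excludes type (X) for small $\varepsilon$.

For a cluster of type (P), (4.6) gives $X_a^HYw=X_a^HY_aw_a+O(\delta/\rho)\|w\|$, where $w_a$ is the corresponding part of $w$. Combining this with (4.7) yields
$$
\|w\|\lesssim\sqrt\delta\,\|Yw\|+(\delta+\delta/\rho)\|w\|.
$$
Fix $\rho/\delta$ large enough to absorb the last term. Then $\sigma_{\min}(Y)\gtrsim\delta^{-1/2}$. With a QR factorization $Y=U_2D$, both $A^HU_2+U_2DTD^{-1}$ and $B^HU_2$ are $O(\delta)$ by (4.5). Apply Lemma 3.3 with $U_1$ empty, $\Theta_2=-(DTD^{-1})^H$ and $\tau=\delta$. ∎

### 4.4. Semidefinite state weight

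In general, some modes have to be made unobservable and the others uncontrollable. The difficulty is to divide them without counting a mode twice.

**Theorem 4.5.** *If (4.1) holds, then for every $Q\ge0$,*
$$\eta^{\mathcal S}(J,R,B,\Lambda)\lesssim\eta(L,\Lambda)^{1/(4k-2)}.$$

*Proof.* Put $\tau=\varepsilon^{1/(4k-2)}$, $\delta=\tau^2$ and $\rho=\tau$. Then $g=1$. Choose $\nu_a\in\{\mu_j:j\in\mathcal I_a\}$, so that $T_a=\nu_aI+O(\tau)$.

For clusters of type (P), replace $Y_a$ by $Y_a(X_a^HY_a)^{-1}$, so that $X_a^HY_a=I$. The estimates of Lemma 4.3 persist, except that the second one in (4.5) now reads
$$
A^HY-YT'=O(\tau),\qquad T'=\operatorname{diag}(T_a'),\qquad T_a'=\bar\nu_aI+O(\tau).
$$

*Step 1: choice of a splitting.* A *splitting* consists of unitary matrices $[W_a\ W_a']\in\mathbb C^{k_a,k_a}$, where $W_a$ has $d_a$ columns. We require $d_a=k_a$ for type (X) and $d_a=0$ for type (Y). For type (P), $d_a$ is free. Put $W=\operatorname{diag}(W_a)$ and $W'=\operatorname{diag}(W_a')$.

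Let $v_*$ be the maximum of $\operatorname{vol}(YW')$ over all splittings. It is positive, because the columns of $Y$ of type (Y) are independent by (4.7). Fix numbers $d_a$ for which $v_*$ is attained.

For these $d_a$, the functions $f_1=\operatorname{vol}(XW)^2$ and $f_2=\operatorname{vol}(YW')^2$ are real polynomials of degree at most $2k$ on a product of unitary groups. This is a compact connected real analytic manifold, so a product of two nonzero polynomial functions on it is nonzero. Compactness of the unit sphere in the finite-dimensional space of these functions gives
$$\max(f_1f_2)\gtrsim\max f_1\cdot\max f_2.$$
Hence there is a splitting with
$$
\operatorname{vol}(YW')\gtrsim v_*,\qquad\operatorname{vol}(XW)^2\gtrsim\max f_1.\tag{4.8}
$$
If $f_1\equiv0$, any maximizer of $f_2$ has these properties.

In each cluster of type (P), multiply $X_a$ and $Y_a$ by $[W_a\ W_a']$. We may then assume that $XW$ consists of the columns $x_j$ with $j$ in some set $\mathcal K$, and that $YW'$ consists of the columns $y_j$ with $j\notin\mathcal K$. By (4.6),
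$$
y_l^Hx_j=(I_k)_{lj}+O(\tau)\tag{4.9}
$$
whenever $l$ has type (P) or (Y) and $j$ has type (P) or (X).

*Step 2: $\sigma_{\min}(YW')\gtrsim1$.* Removing a column of type (P) from $YW'$ gives another splitting. By (4.8), that column has distance $\gtrsim1$ from the span of the others. Thus, for $w$ supported outside $\mathcal K$, each entry of type (P) is $O(\|Yw\|)$. The remaining entries are bounded by (4.7). Hence $\|w\|\lesssim\|Yw\|+\tau\|w\|$, which proves the claim.

*Step 3: $\sigma_{\min}(XW)\gtrsim1$.* Let $j\in\mathcal K$ have type (P). Write the orthogonal projection of $y_j$ onto the range of $YW'$ as $Y\alpha$, with $\alpha$ supported outside $\mathcal K$. Put $w=e_j-\alpha$.

Adding $y_j$ to $YW'$ multiplies the volume by $\|Yw\|$, so $\|Yw\|\lesssim1$ by (4.8). Exchanging a column $y_l$ of type (P) for $y_j$ multiplies the volume by at least $|\alpha_l|$, so $|\alpha_l|\lesssim1$. Now (4.7) gives $\|w\|\lesssim1+\tau\|w\|$, and hence $w=O(1)$.

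For $u$ supported in $\mathcal K$, (4.9) gives $(Yw)^HXu=u_j+O(\tau)\|u\|$. Therefore
$$|u_j|\lesssim\|Xu\|+\tau\|u\|.$$
The entries of type (X) satisfy the same bound by (4.7), and the claim follows.

*Step 4: the perturbation.* Let $U_1$ and $U_2$ be orthonormal bases of the ranges of $XW$ and $YW'$. Steps 2 and 3, together with (4.5) and (4.9), show that $QU_1$, $U_2^HB$ and $U_2^HU_1$ are $O(\tau)$.

By (4.8), Lemma 2.3 applies to $(A,X,T,W)$ and to $(A^H,Y,T',W')$. It gives
$$AU_1-U_1\Theta_1=O(\tau),\qquad U_2^HA-\Theta_2U_2^H=O(\tau).$$
Within $O(\tau)$, the eigenvalues of $\Theta_1$ match the $\nu_a$ with multiplicities $d_a$, and those of $\Theta_2$ match the $\nu_a$ with multiplicities $k_a-d_a$. Lemma 3.3 completes the proof. ∎

## 5. Lower bounds

In this section implied constants may depend on $n,m,E,Q,S$, but not on the parameters $t,\delta,s$. Let $Z_k$ be the upper triangular nilpotent Jordan block of size $k$, and let $D=\operatorname{diag}(1,\delta,\dots,\delta^{k-1})$.

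**Lemma 5.1.** *There are $c>0$ and a neighborhood $\mathcal N$ of the two pairs $\pm(e_ke_k^T,-e_1e_1^T)$ with the following property. Let $0<\delta\le1$ and $s>0$, and let $G',Q'\in\mathbb C^{k,k}$ be Hermitian with*
$$
(\widehat G,\widehat Q):=\big((s\delta)^{-1}D^{-1}G'D^{-1},\ s\delta^{-1}DQ'D\big)\in\mathcal N.
$$
*Then there is $A_0=Z_k+O(\delta)$, all of whose eigenvalues have real part at most $-c\delta$, such that $\left[\begin{smallmatrix}A_0&-G'\\-Q'&-A_0^H\end{smallmatrix}\right]$ has characteristic polynomial $\prod_{j=1}^k(z-ij\delta)^2$.*

*Proof.* For a monic complex polynomial $\phi$ of degree $k$, let $C_\phi$ be its companion matrix, which differs from $Z_k$ only in the last row. Put
$$
\widehat H=\begin{bmatrix}C_\phi&-\widehat G\\-\widehat Q&-C_\phi^H\end{bmatrix},\qquad f(\omega)=(-1)^k\det(i\omega I-\widehat H).
$$
Since $\widehat H$ is Hamiltonian, $f$ is a real monic polynomial of degree $2k$. We have $e_1^T(zI-C_\phi)^{-1}e_k=1/\phi(z)$. At either of the two pairs, therefore, $f(\omega)=|\phi(i\omega)|^2-1$.

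By spectral factorization there is a monic $\phi_0$, with all roots in the open left half-plane, such that
$$|\phi_0(i\omega)|^2=1+\prod_{j=1}^k(\omega-j)^2.$$
The derivative of $f$ with respect to $\phi$ at $\phi_0$ is $\psi\mapsto2\operatorname{Re}\big(\overline{\phi_0(i\omega)}\psi(i\omega)\big)$, where $\deg\psi<k$. It is injective because $\phi_0(z)$ and $\overline{\phi_0(-\bar z)}$ are coprime. Both spaces have real dimension $2k$, so it is bijective.

By the implicit function theorem, for all nearby $(\widehat G,\widehat Q)$ there is a $\phi$ near $\phi_0$ with $f(\omega)=\prod_j(\omega-j)^2$. Take $A_0=\delta DC_\phi D^{-1}$. The matrix in the statement is similar to $\delta\widehat H$ via $\operatorname{diag}(D,(sD)^{-1})$. ∎

**Theorem 5.2.** *Let $1\le k\le n$ and $m\ge1$. Let an invertible $E=E^H$, $Q\ge0$ and $S>0$ be given, and let $p$ be as in (1.2). For small $t>0$ there are uniformly bounded pencils $L_t$ of the form (1.1) with these $E,Q,S$, and lists $\Lambda_t\to0$ of $k$ distinct nonzero imaginary numbers, such that*
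$$
\eta^{even}(L_t,\Lambda_t)\lesssim t^p\qquad\text{and}\qquad\eta^{all}(L_t,\Lambda_t)\gtrsim t.
$$
*The underlying systems $E\dot x=Ax$ are asymptotically stable.*

*Proof.* By Remark 3.2 we may take $E=I$ and $S=I$. We may also replace $Q$ by any semidefinite matrix of the same rank $\ell$ whose nonzero eigenvalues lie in $[1,2]$, even one depending on $t$. We use
$$
A=\operatorname{diag}(A_0,-I_{n-k}),\qquad B=\begin{bmatrix}b&0\\0&0\end{bmatrix},\qquad Q=\operatorname{diag}(Q_0,Q_1),\qquad\lambda_j=-ij\delta,
$$
with $b\in\mathbb C^k$ and $Q_0\in\mathbb C^{k,k}$. The matrix $A_0$ comes from Lemma 5.1, applied in one of three ways.

(i) *$\ell=0$, or $k=1$ and $\ell<n$.* Take $Q=\operatorname{diag}(0,I_\ell)$, so that $Q_0=0$, and
$$\delta=t,\quad b=e_k,\quad G'=bb^H,\quad Q'=-t^{2k}e_1e_1^T,\quad s=t^{1-2k}.$$
Then $(\widehat G,\widehat Q)=(e_ke_k^T,-e_1e_1^T)$.

(ii) *$\ell=n$.* Take $Q=I$ and
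$$\delta=t,\quad b=0,\quad G'=-t^{2k}e_ke_k^T,\quad Q'=I_k,\quad s=t.$$
Then $\widehat G=-e_ke_k^T$ and $\widehat Q=D^2\to e_1e_1^T$.

(iii) *$k\ge2$ and $0<\ell<n$.* Take
$$Q=(te_1+e_2)(te_1+e_2)^T+\sum_{j=3}^{\ell+1}e_je_j^T$$
and, with a small fixed $\beta>0$,
$$\delta=t^2,\quad b=\beta te_1,\quad G'=bb^H-t^{4k-2}e_ke_k^T,\quad Q'=Q_0,\quad s=1.$$
Then $\widehat G=\beta^2e_1e_1^T-e_ke_k^T$ and $\widehat Q\to e_1e_1^T$.

Adding a Hermitian matrix to the $(1,1)$ block of $M$ subtracts it from $BB^H$ in (3.2). In each case, passing from $(bb^H,Q_0)$ to $(G',Q')$ therefore changes one diagonal entry of $M$ by $\pm t^p$. The resulting even pencil carries $\Lambda_t$, which proves the first estimate.

For the second, consider a perturbation of size $\theta$ that is admissible for $\eta^{all}$ and produces a pencil carrying $\Lambda_t$. Mark the perturbed blocks by tildes. We may assume $\theta\le t$. By (3.1), each $\mu_j=ij\delta$ is an eigenvalue of
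$$A'=\widetilde A\widetilde E^{-1}=A+O(\theta).$$

As $t\to0$, the matrix $A$ tends to $\operatorname{diag}(Z_k,-I)$, so its resolvent is uniformly bounded on $|z|=1/2$. The spectral projectors of $A$ and $A'$ for the interior of this circle are thus $\Pi=\operatorname{diag}(I_k,0)$ and $\Pi'=\Pi+O(\theta)$. In particular $\Pi'$ has rank $k$. The $\mu_j$ are therefore simple eigenvalues of $A'$, and the only ones inside the circle. Consequently,
$$
0=\operatorname{Re}\operatorname{trace}(A'\Pi')=\operatorname{Re}\operatorname{trace}A_0+O(\theta).
$$
This gives $\theta\gtrsim\delta$ and settles cases (i) and (ii).

In case (iii), take for each $j$ a nonzero pair $(x_j,y_j)$ satisfying (3.1) for the perturbed pencil at $\lambda_j$. Suppose first that some $x_j\ne0$, and scale it to unit length. Then $\operatorname{diag}(Z_k,-I)x_j=O(\theta+t^2)$. Hence $x_j=\alpha e_1+O(\theta+t^2)$ with $|\alpha|\ge1/2$, and
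$$
0=\widetilde Qx_j=\alpha Qe_1+O(\theta+t^2).
$$
Since $\|Qe_1\|\ge t$, we get $\theta\gtrsim t$.

Otherwise every $y_j$ is a left eigenvector of $A'$ with $y_j^H\widetilde B=0$. The $y_j^H$ span the row space of $\Pi'$, so
$$0=\Pi'\widetilde B=\Pi B+O(\theta).$$
Since $\|\Pi B\|=\beta t$, again $\theta\gtrsim t$. ∎

**Example 5.3.** Both exponents occur for small real pencils with $k=2$, $E=I$ and $S=1$. First take
$$
A=\begin{bmatrix}0&1\\-3t^2&-2t\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=0.
$$
If $Q$ is replaced by $-\varepsilon e_1e_1^T$, the determinant at $i\omega$ is, up to sign, $(\omega^2-t^2)^2+8t^4-\varepsilon$. So $\Lambda=(it,-it)$ has even backward error at most $8t^4$. A structured perturbation of $J,R,B$ must make the trace of $A$ vanish, so $\eta^{\mathcal S}\ge\sqrt2\,t$. For $t=10^{-4}$ these two bounds are $8\cdot10^{-16}$ and about $1.4\cdot10^{-4}$.

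Next take
$$
A=\begin{bmatrix}0&1&0\\-2t^4&-t^2&0\\0&0&-1\end{bmatrix},\qquad
B=\begin{bmatrix}t\\0\\0\end{bmatrix},\qquad
Q=\begin{bmatrix}t^2&0&t\\0&0&0\\t&0&1\end{bmatrix}.
$$
If the second diagonal entry of $M$ is set to $\varepsilon$, the determinant at $i\omega$ is, up to sign,
$$(\omega^2+1)\big((\omega^2-t^4)^2+4t^8-\varepsilon t^2\big).$$
So $\Lambda=(it^2,-it^2)$ has even backward error at most $4t^6$, and its forward error is $O(t^2)$. The argument for case (iii) applies unchanged and gives $\eta^{all}\gtrsim t$.

## 6. Conclusions

For pencils (1.1) with invertible $E$, $Q\ge0$ and $S>0$, we have found the optimal exponent in a bound, uniform under (4.1), for the structured backward error of $k$ double imaginary eigenvalues. The table lists the orders attained by the families of Theorem 5.2. The second and fourth columns are exact up to constants, by that theorem combined with Section 4. The third column follows from Theorem 4.5 with $k=1$.

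| state weight | $\eta$ and $\eta^{even}$ of $\Lambda$ | $\eta^{\mathcal S}$ of each $\lambda_j$ | $\eta^{\mathcal S}$ and $\eta^{all}$ of $\Lambda$ | matching upper bound |
|---|---|---|---|---|
| $Q=0$ | $t^{2k}$ | $O(t^k)$ | $t$ | Theorem 4.1 |
| $Q>0$ | $t^{2k}$ | $O(t^k)$ | $t$ | Theorem 4.4 |
| $0<\operatorname{rank}Q<n$ | $t^{4k-2}$ | $O(t^{2k-1})$ | $t$ | Theorem 4.5 |

For $k\ge2$, the one-eigenvalue formulas of [10] can thus underestimate the joint backward error by an unbounded factor. Preserving evenness in the original perturbation does not improve the exponent. Singular $E$, eigenvalues off the imaginary axis, and upper bounds for real perturbations or under the constraint $R\ge0$ are not covered here.

## References

1. R. Alam, S. Bora, M. Karow, V. Mehrmann and J. Moro, *Perturbation theory for Hamiltonian matrices and the distance to bounded-realness*, SIAM J. Matrix Anal. Appl. 32 (2011).
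2. M. K. Baghel and P. Sharma, *Doubly structured mapping problems of the form $\Delta x=y$ and $\Delta^*z=w$*, arXiv:2208.12429.
3. R. Bhatia, L. Elsner and G. Krause, *Bounds for the variation of the roots of a polynomial and the eigenvalues of a matrix*, Linear Algebra Appl. 142 (1990).
4. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013 (for the Cauchy–Binet formula, Cauchy's determinant and the Schur product theorem).
5. M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput. 17 (1996).
6. W. Kahan, B. N. Parlett and E. Jiang, *Residual bounds on approximate eigensystems of nonnormal matrices*, SIAM J. Numer. Anal. 19 (1982).
7. D. E. Knuth, *Semi-optimal bases for linear dependencies*, Linear Multilinear Algebra 17 (1985).
8. D. Kressner, E. Mengi, I. Nakić and N. Truhar, *Generalized eigenvalue problems with specified eigenvalues*, IMA J. Numer. Anal. 34 (2014).
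9. P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.
10. C. Mehl, V. Mehrmann and P. Sharma, *Structured eigenvalue/eigenvector backward errors of matrix pencils arising in optimal control*, arXiv:1712.08192.
11. V. Mehrmann and F. Poloni, *Doubling algorithms with permuted Lagrangian graph bases*, SIAM J. Matrix Anal. Appl. 33 (2012).
12. V. Mehrmann and P. Van Dooren, *Structured backward errors for eigenvalues of linear port-Hamiltonian descriptor systems*, arXiv:2005.04744.
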